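\documentclass[10pt]{amsart}
\usepackage{amsfonts,amssymb}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}

\title{Dependence Attainable by Maxima of Stationary Gaussian Triangular Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} Hashorva, Peng and Weng (2015) obtained a family of max-stable limits for the maxima of stationary multivariate Gaussian triangular arrays. We study the weak closure of this family, up to translations. Let $F$ be the distribution function of the difference of two components of a law in the closure. We show that, unless $F$ is degenerate, $F'(F^{-1}(p))-p(1-p)$ is concave in $p$. Conversely, every nonnegative concave function is within $1/2$ of one obtained in this way. The closure contains the logistic, negative logistic and Dirichlet laws in every dimension, but no nontrivial bivariate Marshall--Olkin or extremal-$t$ law. We also prove that if a Gaussian vector is invariant under a permutation group with two orbits, then the difference of its two orbit maxima is log-concave, and that such differences are dense among the log-concave laws.

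\section{Introduction}

For each $n$, let $(X_{n,k}^{(1)},\ldots,X_{n,k}^{(d)})$, $k\ge1$, be a stationary Gaussian sequence with standard normal margins and correlations $\E\{X_{n,k}^{(i)}X_{n,l}^{(j)}\}=\rho_{ij}(|k-l|,n)$. Put
\[
u_n(x)=\sqrt{2\ln n}+\frac{2x-\ln\ln n-\ln(4\pi)}{2\sqrt{2\ln n}}.
\]
When each row consists of independent vectors and $(1-\rho_{ij}(0,n))\ln n$ converges, H\"usler and Reiss (1989) found the limit law of the componentwise maxima. For $d=2$ these limits form a one-parameter family. Hsing, H\"usler and Reiss (1996) treated $d=1$ with serial correlations that tend to one at the same rate.

Hashorva, Peng and Weng (2015) combined the two settings. Suppose that
\begin{equation}\label{c1}
\lim_{n\to\infty}(1-\rho_{ij}(k,n))\ln n=\delta_{ij}(k)\in[0,\infty],\quad\text{with }\delta_{ij}(k)>0\text{ for }k\ge1,
\end{equation}
and that, for some positive integers $l_n=o(r_n)$ and $r_n=o(n)$,
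\begin{equation}\label{c2}
\lim_{n\to\infty}\frac{n^2}{r_n}\sum_{i,j=1}^d\sum_{s=l_n}^n|\rho_{ij}(s,n)|\exp\Bigl(-\frac{2\ln n-\ln\ln n}{1+|\rho_{ij}(s,n)|}\Bigr)=0,
\end{equation}
\begin{equation}\label{c3}
\lim_{m\to\infty}\limsup_{n\to\infty}\sum_{i,j=1}^d\sum_{s=m}^{r_n}n^{-\frac{1-\rho_{ij}(s,n)}{1+\rho_{ij}(s,n)}}\frac{(\ln n)^{-\rho_{ij}(s,n)/(1+\rho_{ij}(s,n))}}{\sqrt{1-\rho_{ij}^2(s,n)}}=0.
\end{equation}
Their Theorem 2.1 states that for $x\in\R^d$
\begin{equation}\label{hpw}
\PP\Bigl(\max_{k\le n}X_{n,k}^{(i)}\le u_n(x_i),\ i\le d\Bigr)\to G_\delta(x)=e^{-V_\delta(x)},\qquad V_\delta(x)=\sum_{i=1}^d\vartheta_i(x)e^{-x_i},
\end{equation}
where
\begin{equation}\label{theta}
\vartheta_i(x)=\PP\bigl(A+\zeta_{j,k}-2\delta_{ji}(k)\le x_j-x_i\ \text{ for all }(j,k)\bigr).
\end{equation}
Here $(j,k)$ runs over the pairs with $\delta_{ji}(k)<\infty$ such that either $k\ge1$, or $k=0$ and $j<i$. The variable $A$ is unit exponential. The $\zeta_{j,k}$ are centered, jointly normal and independent of $A$, with
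$\Cov(\zeta_{j,k},\zeta_{t,l})=2(\delta_{ji}(k)+\delta_{ti}(l)-\delta_{jt}(|k-l|))$.

The purpose of such arrays is to provide Gaussian models with dependent extremes. Since $G_\delta$ has infinitely many parameters, one may hope that it can approximate any extreme-value copula. We show how far this goes. Many classical models with no apparent Gaussian structure can be approximated. On the other hand, stationarity imposes a concavity constraint on every bivariate margin, and this constraint describes the bivariate possibilities up to an explicit bounded error.

Other limits for Gaussian arrays have been obtained by giving up stationarity: Engelke, Kabluchko and Schlather (2015) found max-mixtures of H\"usler--Reiss laws for independent, non-identically distributed vectors. For a single Gaussian supremum with no symmetry, the possible laws are characterized by the concavity of $\Phi^{-1}(F)$, where $\Phi$ is the standard normal distribution function; see Bobkov (2008). For the difference of two Gaussian maxima, Belloni, Fang and Shen (2024) proved anti-concentration bounds. We know of no earlier description of the copulas in \eqref{hpw}, and of no earlier log-concavity theorem for such differences.

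Our proofs use two tools from other fields. The constraint comes from the Hodge--Riemann relation of degree two for polytopes, due to McMullen (1993) and Timorin (1999). It has been applied in convex geometry by van Handel (2023) and by Hu and Ivaki (2026). The examples are critical versions of the nonhierarchical random energy model of Bolthausen and Kistler (2006).

The results are stated in Section 2 and proved in Section 3.

\section{Main results}

In what follows, a \emph{max-stable law} is a distribution function $G=e^{-V}$ on $\R^d$ with
\begin{equation}\label{spec}
V(x)=\E\max_{i\le d}e^{\xi_i-x_i},
\end{equation}
where the \emph{spectral vector} $\xi$ takes values in $[-\infty,\infty)^d$ and $0<\E e^{\xi_i}<\infty$. Every extreme-value copula is the copula of such a law, which is unique up to translation; see de Haan (1984). Multiplying $V$ by a positive constant is a translation.

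We call a max-stable law \emph{attainable} if it is a weak limit of translates of distribution functions $G_\delta$ that come from arrays satisfying \eqref{c1}--\eqref{c3}. Equivalently, its copula is a limit of their copulas.

Let $d=2$, let $(\eta_1,\eta_2)$ have law $G$, and let $F$ be the distribution function of $\eta_2-\eta_1$. With $v(t)=V(-t,0)$ and $v'$ its right derivative, we have the classical formula
\begin{equation}\label{F}
F(t)=\frac{v'(t)}{v(t)}=\frac{\E\{e^{\xi_1+t};\ \xi_2\le\xi_1+t\}}{\E\max(e^{\xi_1+t},e^{\xi_2})};
\end{equation}
see Ghoudi, Khoudraji and Rivest (1998). The law $G$ is completely dependent exactly when $F$ is degenerate. If $F$ is continuous and has a positive continuous derivative on $\{0<F<1\}$, we say that $G$ has the \emph{profile}
\[
J_G(p)=F'(F^{-1}(p))-p(1-p),\qquad 0<p<1.
\]
Since $e^{-t}v'(t)$ is nondecreasing,
\begin{equation}\label{J}
J_G(F)=\frac{v''-v'}{v}\ge0.
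\end{equation}
The profile determines $F$ up to translation, and hence determines the copula. Independence has profile $0$.

\begin{theorem}\label{th1}
i) Every attainable bivariate law is completely dependent or has a concave profile. The same is true of every bivariate margin of $G_\delta$ whenever \eqref{c1} holds and $G_\delta$ is a distribution function.

ii) For every concave $J:(0,1)\to[0,\infty)$ there is an attainable bivariate law $G$ with
\[
J(p)-\tfrac12\le J_G(p)\le J(p),\qquad 0<p<1.
\]
\end{theorem}

The second part rests on the following construction, which works in any dimension.

\begin{theorem}\label{th2}
Let $S_1,\ldots,S_m$ be independent random variables with log-concave densities, and let $\xi_i=\sum_{j}b_{ij}S_j$, where the $b_{ij}$ are real and $\E e^{\xi_i}<\infty$ for $i\le d$. Then the max-stable law with spectral vector $\xi$ is attainable.
\end{theorem}

The two theorems settle the question for the standard models below; see Gudendorf and Segers (2010) and Belzile and Ne\v{s}lehov\'a (2017) for their definitions.

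\begin{corollary}\label{cor}
i) The logistic, negative logistic and Dirichlet laws are attainable in every dimension.

ii) Apart from independence and complete dependence, no bivariate law whose angular measure has an atom is attainable. With these two exceptions, this excludes the Marshall--Olkin laws, the extremal-$t$ laws, and the asymmetric logistic laws that are not logistic.
\end{corollary}

For the difference of two maxima, up to location and scale, the answer is exact. A law on $\R$ is called log-concave if it is a point mass or has a log-concave density.

\begin{theorem}\label{th3}
i) Let $(Y_t)_{t\in T}$ be a Gaussian vector, not necessarily centered, whose law is invariant under a group of permutations of the finite set $T$ with exactly two orbits $T_1$ and $T_2$. Then
\[
\max_{t\in T_2}Y_t-\max_{t\in T_1}Y_t
\]
has a log-concave law. Every log-concave law on $\R$ is a weak limit of laws of this kind, even with cyclic groups.

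ii) Consider the laws of $a(\eta_2-\eta_1)+b$, where $a>0$, $b\in\R$ and $(\eta_1,\eta_2)$ has a limit law \eqref{hpw} under \eqref{c1}--\eqref{c3}. Their weak closure is exactly the set of log-concave laws.
\end{theorem}

\begin{remark}\label{rem}
i) Theorem \ref{th1} i) does not use \eqref{c2} or \eqref{c3}. So no weakening of these conditions in \eqref{hpw} can produce the laws excluded by Corollary \ref{cor}.

ii) The term $p(1-p)$ cannot be replaced by a larger multiple. Indeed, $\xi=(0,-A/\gamma)$ with $\gamma>0$ is covered by Theorem \ref{th2}, and it gives
\begin{equation}\label{lin}
v(t)=\frac{\gamma+e^{(\gamma+1)t}}{\gamma+1}\quad(t\le0),\qquad J_G(p)=\gamma p.
\end{equation}

iii) Profiles grow without bound as the dependence becomes complete, so the error $1/2$ is then relatively small. We do not determine the attainable class exactly: we do not know whether every nonnegative concave profile is attainable, and the class is strictly larger than that of Theorem \ref{th2} by Remark \ref{power}.

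iv) By a diagonal argument, an attainable law is the exact limit for a single stationary Gaussian array, if each maximum may have its own centering constants. That array need not satisfy \eqref{c1}--\eqref{c3}.

v) In Theorem \ref{th3} i) the two maxima need not be jointly log-concave. Take the orbits $\pm(Z+Z'/\eps)/2$ and $\pm(Z-Z'/\eps)/2$, with $Z,Z'$ independent standard normal. The sum of the maxima is $\max(|Z|,|Z'|/\eps)$. As $\eps\to0$, a multiple of its density tends to $(t(2\Phi(t)-1))'$ for $t>0$. This function exceeds its positive limit at infinity, so it is not log-concave.
\end{remark}

\section{Proofs}

We write $\varphi=\Phi'$ and $\one=(1,\ldots,1)$, and use $c,C$ for positive constants that may change from line to line. Inequalities between vectors are componentwise. Let $\mathcal C$ be the class of bivariate max-stable laws that are completely dependent or have a concave profile. We begin with five lemmas.

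\begin{lemma}\label{closed}
A max-stable law that is a weak limit of laws $G_n\in\mathcal C$ belongs to $\mathcal C$.
\end{lemma}

\begin{proof}
We have $F_n\to F$ weakly, and may assume that $F$ and all $F_n$ are nondegenerate. The function $I_n(p)=J_{G_n}(p)+p(1-p)$ is positive and concave, so
\[
2\min(p,1-p)I_n(1/2)\le I_n(p)\le2I_n(1/2).
\]
Also $F_n^{-1}(p')-F_n^{-1}(p)=\int_p^{p'}du/I_n(u)$. As $F$ is nondegenerate, $I_n(1/2)$ is bounded. Hence a subsequence of $J_{G_n}$ converges locally uniformly to a concave $J\ge0$. Passing to the limit shows that $F^{-1}$ has derivative $1/(J(p)+p(1-p))$, so the limit law has profile $J$.
\end{proof}

By a \emph{quadratic operator} we mean a homogeneous differential operator of order two with constant real coefficients. We use the following result of McMullen (1993, Theorem 8.2) and Timorin (1999, Theorem 5.1.1). It is the case $k=2$ of Theorem 3.2 in van Handel (2023), with all reference bodies equal, rewritten by Euler's identity.

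\medskip
\noindent{\bf Hodge--Riemann relation.} \emph{Let $P\subset\R^\nu$, $\nu\ge4$, be a simple polytope, that is, a full-dimensional polytope each of whose vertices lies on exactly $\nu$ facets. Regard the volume $\Vol$ as a function of the right-hand sides of the facet inequalities; near $P$ it is a polynomial. If $q$ is a quadratic operator and $\nabla(q\Vol)=0$ at $P$, then $q^2\Vol\ge0$ at $P$.}
\medskip

We apply it to a simplex with one corner cut away. Reversing a volume inequality by passing to the removed part is an idea of Khovanskii and Timorin (2014).

\begin{lemma}\label{hr}
Let $Y$ be a nondegenerate Gaussian vector in $\R^k$, $k\ge2$, and put $U(x)=\E\max_te^{Y_t-x_t}$. If $q$ is a quadratic operator and $\nabla(qU)(x)=0$ at some point $x$, then $q^2U(x)\le0$.
\end{lemma}

\begin{proof}
If $f_Y$ is the density of $Y$, then
\[
U(x)=\int_{y\not\le x}g(y)\,dy,\qquad g(y)=\int_\R f_Y(y-a\one)e^{-a}\,da.
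\]
Completing the square shows that, up to a constant factor which we drop,
\[
g(y)=\exp\bigl(-s(y)-\tfrac12|\lambda(y)|^2\bigr).
\]
Here $s$ is a linear form with $s(\one)=1$, and $\lambda$ is a linear map with kernel $\R\one$. We may take the range of $\lambda$ to be $\{w\in\R^k:\sum_jw_j=0\}$.

\emph{Step 1: a polyhedral approximation.} For a large integer $N$ put $\nu=Nk$, and consider the linear change of variables
\[
w_j=s(u)-k\sqrt N\lambda_j(u),\qquad j\le k.
\]
Its inverse is $u=\bar w\one-\lambda^{-1}(w-\bar w\one)/(k\sqrt N)$, where $\bar w$ is the mean of the $w_j$ and $\lambda^{-1}$ takes values in $\ker s$. All entries of the inverse matrix tend to $1/k$.

Split the coordinates of $z\in\R^\nu$ into $k$ blocks of size $N$, and let $w_j$ be the sum over block $j$. For large $N$, the $u_t$ become linearly independent linear forms $u_t(z)$ with positive coefficients. Put
\[
\mathcal V_N(h)=\Vol\{z\ge0:\ u(z)\not\ge h\}.
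\]
The block sums map Lebesgue measure on the orthant to a multiple of $\prod_j(w_j)_+^{N-1}dw$. Substituting $u=\one-y/\nu$, we find that $\mathcal V_N(\one-x/\nu)$ is a positive constant multiple of
\[
U_N(x)=\int_{y\not\le x}g_N(y)\,dy,\qquad g_N=\prod_{j=1}^k(w_j)_+^{N-1},\qquad w_j=1-\frac{s(y)}{\nu}+\frac{\lambda_j(y)}{\sqrt N}.
\]

\emph{Step 2: convergence.} We claim that
\begin{equation}\label{conv}
\partial^\alpha U_N(x_N)\to\partial^\alpha U(x)\quad\text{whenever }x_N\to x\text{ and }|\alpha|\le4.
\end{equation}
Let $\Pi_N=\prod_jw_j$. Since $\sum_j\lambda_j=0$, the polynomial $N(1-\Pi_N)$ converges coefficientwise to $s+|\lambda|^2/2$. Therefore, for $N\ge6$, the function $g_N$ is $C^4$, $\partial^\alpha g_N\to\partial^\alpha g$ pointwise, and
\[
|\partial^\alpha g_N(y)|\le C(1+|y|)^{4k}\,\Pi_N^{N-5}\,1_{\{w>0\}}.
\]
It suffices to dominate this on a set $\{\max_ty_t\ge-C\}$. On that set $-s\le C(1+|\lambda|)$. If $w>0$, then $|\lambda_j|=\sqrt N|w_j-\bar w|\le k\sqrt N\bar w$. Hence
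\[
\bar w=1-s/\nu\le1+C(1+\sqrt N\bar w)/N,
\]
so $\bar w\le2$ for large $N$. Using $\ln(1+a)\le a-ca^2$ for $-1<a\le k$, we get
\[
N\ln\Pi_N=\nu\ln\bar w+N\sum_j\ln\Bigl(1+\frac{\lambda_j}{\bar w\sqrt N}\Bigr)\le-s-c|\lambda|^2\le C-c|y|.
\]
Thus $|\partial^\alpha g_N(y)|\le Ce^{-c|y|}$ there. Differentiating $U_N(x)=\int_{y\not\le0}g_N(x+y)\,dy$ under the integral gives \eqref{conv}.

\emph{Step 3: the inequality for $U_N$.} If $\nu+1$ of the hyperplanes $z_a=0$ and $u_t(z)=h_t$ meet, then $h$ satisfies one of finitely many nontrivial linear equations. Choose $x_N\to x$ so that $h=\one-x_N/\nu$ satisfies none of them. Take $R$ so large that $u(z)>h$ whenever $z\ge0$ and $\sum_az_a\ge R-1$. Then
\[
P=\Bigl\{z:\ z\ge0,\ \ \sum_az_a\le R,\ \ u(z)\ge h\Bigr\}
\]
is simple and has volume $R^\nu/\nu!-\mathcal V_N(h)$. For large $N$ every inequality defines a facet. This is clear for the first two kinds. For the third, note that the vector $w$ corresponding to $u=h$ is positive, so $u(z)=h$ for some $z>0$.

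Let $q'$ be a quadratic operator in the variables $h_t$ with $\nabla(q'\mathcal V_N)(h)=0$. The derivatives of $q'\Vol$ in $h_t$ and in $R$ then vanish at $P$. The volume is invariant under translation along the $z_a$-axis. So the derivative in the right-hand side of $z_a\ge0$ is a linear combination of those derivatives, and it vanishes too. The Hodge--Riemann relation gives $-(q')^2\mathcal V_N(h)\ge0$. In terms of $U_N$,
\begin{equation}\label{hrN}
\nabla(q'U_N)(x_N)=0\quad\text{implies}\quad(q')^2U_N(x_N)\le0.
\end{equation}

\emph{Step 4: the limit.} Put $L=-\sum_t\partial_t$, so that $LU=U$. The Hessian of $U$ has nonpositive off-diagonal entries and row sums $-\partial_tU>0$, so it is invertible. By \eqref{conv}, the matrix $(\partial_t\partial_{t'}LU_N(x_N))$ converges to this Hessian, and $\nabla(qU_N)(x_N)\to0$. We can therefore choose numbers $\gamma_{N,t}\to0$ such that $q'=q+L\sum_t\gamma_{N,t}\partial_t$ satisfies the hypothesis of \eqref{hrN}. Letting $N\to\infty$ in its conclusion proves the lemma.
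\end{proof}

The hypothesis of Lemma \ref{hr} consists of $k$ equations. Symmetry reduces them to two.

\begin{lemma}\label{orbit}
Let $Y$ be as in Theorem \ref{th3} i). The max-stable law with spectral vector $(\max_{T_1}Y_t,\max_{T_2}Y_t)$ belongs to $\mathcal C$.
\end{lemma}

\begin{proof}
By Lemma \ref{closed} we may add small i.i.d.\ normal variables to the $Y_t$ and assume that $Y$ is nondegenerate. Let $U$ and $L$ be as above, and put $D=-\sum_{s\in T_1}\partial_s$. Then $v(t)=U(-t1_{T_1})$ is smooth and $0<F<1$. By \eqref{J}, $F'\ge F(1-F)>0$, that is, $vv''>(v')^2$.

Fix $t_0$. By the last inequality there are $a,b$ such that
\[
\psi=v''-av'-bv\quad\text{satisfies}\quad\psi(t_0)=\psi'(t_0)=0.
\]
Let $q=D^2-aDL-bL^2$ and $x=-t_01_{T_1}$. Then $LqU(x)=\psi(t_0)=0$ and $DqU(x)=\psi'(t_0)=0$. So the coordinates of $\nabla(qU)(x)$ sum to zero over each orbit. They are also constant on each orbit, because both $qU$ and $x$ are invariant under the group. Hence $\nabla(qU)(x)=0$, and Lemma \ref{hr} yields
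\[
0\ge q^2U(x)=(\psi''-a\psi'-b\psi)(t_0)=\psi''(t_0).
\]
By \eqref{J}, $\psi/v=J_G(F)+(1-a)F-b$. Differentiating once at $t_0$ gives $J_G'(F(t_0))=a-1$. Differentiating twice then gives
\[
J_G''(F(t_0))F'(t_0)^2=\psi''(t_0)/v(t_0)\le0.\qedhere
\]
\end{proof}

Call a max-stable law \emph{cyclic} if it has a spectral vector $\xi_i=\max_{k\in\Z_N}W_i(k)$, where $W$ is a stationary $\R^d$-valued Gaussian process on $\Z_N=\Z/N\Z$ and each $\Cov(W_i(k),W_j(l))$ is an even function of $k-l$. The means are arbitrary, so translates of cyclic laws are cyclic.

\begin{lemma}\label{cyc}
i) Every cyclic law is attainable.

ii) If \eqref{c1} holds and $G_\delta$ is a distribution function, then $G_\delta$ is a weak limit of cyclic laws.
\end{lemma}

\begin{proof}
Say that a centered Gaussian process $W$ has variogram $\delta$ if
$\delta_{ij}(|k-l|)=\frac14\Var(W_i(k)-W_j(l))$.
Formula \eqref{theta} makes sense for variograms and for their pointwise limits in $[0,\infty]$. Define $\vartheta_{i,m}$ by keeping only the lags $k<m$ in it, and put
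\[
V_{\delta,\ell}(x)=\frac1\ell\sum_{m=1}^\ell\sum_{i=1}^d\vartheta_{i,m}(x)e^{-x_i}.
\]
Then $V_{\delta,\ell}$ decreases to $V_\delta$ as $\ell\to\infty$. For fixed $\ell$ it is continuous under pointwise convergence of $\delta$. Indeed, a constraint with $\delta_{ji}(k)\to\infty$ holds with probability tending to one, the remaining $\zeta_{j,k}$ converge jointly in law, and $A$ has a density.

If $W$ has variogram $\delta$ and $R_{k,i}=\exp(W_i(k)-\frac12\Var W_i(k)-x_i)$, then
\begin{equation}\label{pick}
\ell\,V_{\delta,\ell}(x)=\E\max_{1\le k\le\ell,\ i\le d}R_{k,i}.
\end{equation}
This is the last-exceedance decomposition of Hashorva, Peng and Weng (2015, Lemma 3.1) in another form. To check it, order the pairs $a=(k,i)$ by increasing $k$ and then by decreasing $i$, and write $\max_aR_a=\sum_a(R_a-\max_{b>a}R_b)_+$ with $\max\emptyset=0$. The term $a=(k,i)$ has mean
\[
e^{-x_i}\PP_a\bigl(A+\ln(R_b/R_a)\le0\text{ for all }b>a\bigr),\qquad d\PP_a=e^{x_i}R_a\,d\PP.
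\]
Under $\PP_a$, the variables $\ln(R_{k+l,j}/R_{k,i})$ have the joint law of $\zeta_{j,l}-2\delta_{ji}(l)-x_j+x_i$. This proves \eqref{pick}.

i) Let $W$ be a centered process as in the definition of a cyclic law, extended periodically to $\Z$. Put $R_k=\max_iR_{k,i}$ and $U(x)=\E\max_kR_k$. Let $\delta$ be the variogram of $W_i(k)+\eps kZ$, with $Z$ standard normal and independent of $W$. Then $\delta_{ij}(k)\ge\eps^2k^2/4$. By Schoenberg's theorem,
\[
\rho_{ij}(k,n)=\exp(-\delta_{ij}(k)/\ln n),\qquad n\ge2,
\]
are the correlations of a stationary Gaussian array, and \eqref{c1} holds.

Take $l_n=\lceil\ln^2n\rceil$ and $r_n=\lceil\ln^3n\rceil$. For $s\ge l_n$ we have $\rho_{ij}(s,n)\le\exp(-c\ln^3n)$, which gives \eqref{c2}. Next write $\rho=\rho_{ij}(s,n)$ and $\tau=(1-\rho)/(1+\rho)=\tanh(\delta_{ij}(s)/(2\ln n))$. Then $1-\rho^2\ge\tau$ and $\tau\ln n\ge c\min(s^2,\ln n)$. The summand in \eqref{c3} equals
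\[
\frac{(n/\sqrt{\ln n})^{-\tau}}{\sqrt{(1-\rho^2)\ln n}}\le\frac{n^{-\tau/2}}{\sqrt{\tau\ln n}}\le C(e^{-cs^2}+n^{-c}),
\]
so \eqref{c3} holds as well.

Integrating out $Z$ in \eqref{pick} gives
\[
\ell\,V_{\delta,\ell}(x)=\E\int_\R\max_{1\le k\le\ell}\varphi(z-\eps k)R_k\,dz.
\]
This is at most $(1+\eps\ell\varphi(0))U(x)$. If $\ell\ge N$, every $z\in[0,\eps\ell]$ is within $\eps N$ of some $\eps k$, $1\le k\le\ell$, at which $R_k$ is maximal. Letting $\ell\to\infty$, we obtain
\[
\eps\varphi(\eps N)U\le V_\delta\le\eps\varphi(0)U.
\]
Thus $G_\delta$ is a distribution function, and $V_\delta/(\eps\varphi(0))\to U$ as $\eps\to0$.

ii) Put $N=2\cdot n!$, let $|k|_N$ be the distance from $k$ to $N\Z$, and set $\omega(k)=1-2|k|_N/N$. For $\eps\ge0$ let $W$ be centered and stationary on $\Z_N$, with
\[
\Cov(W_i(k),W_j(0))=\bigl(2\rho_{ij}(|k|_N,n)\ln n+\eps N\bigr)\omega(k).
\]
This is a covariance. It is obtained by multiplying a covariance on $\Z$ by the positive definite function $(1-2|k|/N)_+$ and summing the translates by $N\Z$. The variogram of $W$ is
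\[
\delta^{(n)}_{ij}(k)=\bigl(1-\rho_{ij}(|k|_N,n)\omega(k)\bigr)\ln n+\eps|k|_N,
\]
which tends to $\delta^\eps_{ij}(k)=\delta_{ij}(k)+\eps k$.

Fix $\eps>0$ and $x$, and put $U_n(x)=\E\max_{k,i}R_{k,i}$. For $n\ge\ell$, cut $\Z_N$ into $N/\ell$ arcs of length $\ell$. The sum of the maxima over the arcs exceeds the overall maximum by at most $\sum\sqrt{R_{k,i}R_{l,j}}$, summed over $k,l$ in different arcs and over $i,j$. Such a term has mean
\[
\exp\bigl(-(x_i+x_j+\delta^{(n)}_{ij}(|k-l|))/2\bigr)\le Ce^{-\eps|k-l|_N/2}.
\]
At most $mN/\ell$ pairs $\{k,l\}$ at distance $m$ lie in different arcs. By \eqref{pick},
\[
|U_n(x)/N-V_{\delta^{(n)},\ell}(x)|\le C/\ell,
\]
with $C$ independent of $n$ and $\ell$. Hence $U_n/N\to V_{\delta^\eps}$.

Finally, the term $\eps N\omega$ adds an independent process to $W$. By Jensen's inequality this increases \eqref{pick}, so in the limit $V_{\delta,\ell}\le V_{\delta^\eps,\ell}$. Therefore $V_\delta\le V_{\delta^\eps}\le V_{\delta^\eps,\ell}$. Letting $\eps\to0$ and then $\ell\to\infty$ shows that $V_{\delta^\eps}\to V_\delta$.
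\end{proof}

The last lemma concerns the model of Bolthausen and Kistler (2006). That critical subsets constrain the partial energies on the Gaussian scale was observed in Bolthausen and Kistler (2009). The two estimates in the proof follow the direct and converse bounds of channel coding; see Verd\'u and Han (1994). We write $z(I)=\sum_{l\in I}z_l$.

\begin{lemma}\label{grem}
Let $E_1,\ldots,E_m$ be nonempty subsets of a finite set $E$. Suppose that for each large $\beta$ we have distinct primes $N_1,\ldots,N_m$ such that, for every nonempty $I\subset E$,
\[
g_\beta(I):=\frac1\beta\Bigl(\sum_{j:E_j\subset I}\ln N_j-\frac{|I|\beta^2}2\Bigr)\to g(I)\in[-\infty,\infty)\quad\text{as }\beta\to\infty.
\]
Let $\mathcal K=\{z\in\R^E: z(I)\ge g(I)\text{ for all }I\ne\emptyset\}$ and $b_1,\ldots,b_d\in\R^E$. Then $e^{-V}$ is attainable, where
\[
V(x)=\int_{\mathcal K}\max_{i\le d}e^{\langle b_i,z\rangle-x_i}\,e^{-|z|^2/2}\,dz.
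\]
\end{lemma}

\begin{proof}
The group $\Gamma=\prod_j\Z_{N_j}$ is cyclic. Take independent standard normal variables, one for each $l\in E$ and each value of the tuple $(t_j:l\in E_j)$. For $t\in\Gamma$, let $Z_l(t)$ be the variable attached to $l$ and to this tuple. Put
\[
W_i(t)=\sum_{l\in E}y_{il}(t),\qquad y_{il}(t)=(\beta+b_{il})Z_l(t)-\tfrac12(\beta+b_{il})^2.
\]
The covariance of $W(t)$ and $W(t')$ depends only on $\{j:t_j\ne t_j'\}$. So $U(x)=\E\max_{t,i}e^{W_i(t)-x_i}$ defines a cyclic law.

For large $\beta$ and $t\ne t'$, each difference $W_i(t)-W_{i'}(t')$ has a density. Hence $\max_i(W_i(t)-x_i)$ almost surely has a unique maximizer $t$. Let $\mathcal E$ be the event that it is $0$.

Define $\Q$ by $d\Q=\exp(\sum_l(\beta Z_l(0)-\beta^2/2))\,d\PP$. Under $\Q$, the variables $z_l=Z_l(0)-\beta$ and all the other normal variables are independent and standard. We have
\[
y_{il}(0)=\beta^2/2+\beta z_l+b_{il}z_l-b_{il}^2/2,
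\]
and so by stationarity
\[
U(x)=|\Gamma|\,\E_\Q\Bigl\{1_{\mathcal E}\max_ie^{\langle b_i,z\rangle-|b_i|^2/2-x_i}\Bigr\}.
\]
In view of Lemma \ref{cyc} i), it remains to show that $1_{\mathcal E}-1_{\mathcal K}(z)\to0$ in $\Q$-probability. For this we use the subgroups $H_I=\{t:t_j=0\text{ unless }E_j\subset I\}$, which satisfy $\ln|H_I|=|I|\beta^2/2+\beta g_\beta(I)$.

Let $t\ne0$ and $I=\bigcup_{j:t_j\ne0}E_j$. Then $t\in H_I$, and $Z_l(t)$ is a different variable from $Z_l(0)$ exactly when $l\in I$. Thus
\[
\E_\Q\{e^{W_i(t)-W_i(0)}\mid z\}=\exp\Bigl(-\sum_{l\in I}y_{il}(0)\Bigr).
\]
Outside $\mathcal E$ we have $W_i(t)\ge W_i(0)$ for some $i$ and some $t\ne0$. By Markov's inequality,
\[
\Q(\mathcal E^c\mid z)\le C(z)\sum_{I\ne\emptyset}e^{\beta(g_\beta(I)-z(I))},
\]
where $C(z)$ does not depend on $\beta$. This tends to zero for $z$ in the interior of $\mathcal K$.

Conversely, fix $I$ with $g(I)>-\infty$, and let $\mathcal E_i$ be the event that the maximum of $W_i$ over $H_I$ is attained at $0$. Then $\mathcal E\subset\bigcup_i\mathcal E_i$ and $\PP(\mathcal E_i)=1/|H_I|$. Since $\mathcal E_i$ depends only on the fields $Z_l$ with $l\in I$, for $\eps>0$ we have
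\begin{align*}
\Q\bigl(\mathcal E_i,\ z(I)\le g(I)-\eps\bigr)&=\E\bigl\{e^{|I|\beta^2/2+\beta z(I)};\ \mathcal E_i,\ z(I)\le g(I)-\eps\bigr\}\\
&\le e^{\beta(g(I)-\eps-g_\beta(I))}\to0.
\end{align*}
Under $\Q$ the law of $z$ is fixed and charges no hyperplane. The two estimates therefore prove the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
First let $m=1$, so that $\xi_i=b_iS$, and suppose that the density of $S$ is proportional to
\begin{equation}\label{pl}
\exp\Bigl(-\lambda_0s-\sum_{l=1}^rc_l(h_l-s)_+\Bigr)1_{\{s\ge h_0\}},
\end{equation}
where $h_0<\dots<h_r$, $c_l>0$ and $\lambda_0>\max_i|b_i|$. Put $\lambda_l=c_l+\dots+c_r$ for $1\le l\le r$. Let $E=\{0,\ldots,r\}$ and $[l]=\{1,\ldots,l\}$, and fix $\sigma>0$. In Lemma \ref{grem} take the following sets, with $1\le l\le r$:
\[
\begin{array}{c|c}
E_j&\ln N_j+O(1)\\ \hline
\{0\}&\beta^2/2+\beta(\sigma\lambda_0+h_0/\sigma)\\
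{[l]}&\beta^2/2+\beta\sigma\lambda_l\\
\{0\}\cup[l]&\beta(h_l-h_{l-1})/\sigma
\end{array}
\]
Distinct primes of these sizes exist by Bertrand's postulate. We get
\[
g([l])=\sigma\lambda([l])\quad(l\ge1),\qquad g(\{0\}\cup[l])=\sigma\lambda(\{0\}\cup[l])+h_l/\sigma\quad(l\ge0).
\]
Any other nonempty $I$ contains fewer than $|I|$ sets from the first two rows, so $g(I)=-\infty$. The substitution $z=\sigma\lambda+w/\sigma$ thus turns $\mathcal K$ into
\[
\mathcal K'=\{w:\ w_0\ge h_0,\quad w([l])\ge(h_l-w_0)_+\text{ for }1\le l\le r\}.
\]
Apply the lemma with the vectors $(\sigma b_i,0,\ldots,0)$. After a translation, it shows that
\[
\int_{\mathcal K'}\max_ie^{b_iw_0-x_i}\exp\Bigl(-\lambda_0w_0-\sum_{l=1}^rc_lw([l])-\frac{|w|^2}{2\sigma^2}\Bigr)dw
\]
is the function $V$ of an attainable law. Let $\sigma\to\infty$, using monotone convergence, and integrate out the coordinates $w([1]),\ldots,w([r])$. The $l$th of them contributes $c_l^{-1}e^{-c_l(h_l-w_0)_+}$. What remains is a multiple of $\E\max_ie^{b_iS-x_i}$, as required.

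If $m>1$ and every $S_j$ has a density of the form \eqref{pl} with $\lambda_0>\max_i|b_{ij}|$, use the disjoint union of $m$ such set systems. Then $g$ is additive over the systems, $\mathcal K$ is the product of their polyhedra, and the same calculation applies.

General log-concave densities are reached in three steps. First, condition each $S_j$ on a large compact interval in the interior of its support. Second, replace the logarithm of the density on this interval by a piecewise linear interpolant. Third, extend the interpolant to the right with slope $-\lambda_0$, where $\lambda_0$ is large. The result has the form \eqref{pl}. The function \eqref{spec} converges in these steps by monotone, uniform and dominated convergence, respectively.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
i) The shifts of $\Z_N$ have two orbits on $\Z_N\times\{1,2\}$. By Lemma \ref{orbit}, all bivariate margins of cyclic laws belong to $\mathcal C$. Both statements now follow from Lemmas \ref{cyc} ii) and \ref{closed}.

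ii) If $\sup J\le1/2$, take independence, which is $G_\delta$ for an array of independent variables. Otherwise $J$ is positive. Let $S$ have the distribution function $K$ given by $K^{-1}(p)=\int_{1/2}^pdu/J(u)$. On $\{0<K<1\}$ its density is $\kappa=J(K)$. This density is log-concave, because $(\ln\kappa)'=J'(K)$ is nonincreasing.

By concavity, $\kappa/K$ is nonincreasing and $\kappa/(1-K)$ is nondecreasing. Both exceed $1/2$ somewhere, so $\E e^{|S|/2}<\infty$. By Theorem \ref{th2}, the law $G$ with spectral vector $(-S/2,S/2)$ is attainable. Put
\[
a(t)=\int_{-\infty}^te^{(t-s)/2}\kappa(s)\,ds,\qquad b(t)=\int_t^\infty e^{(s-t)/2}\kappa(s)\,ds.
\]
On $\{0<K<1\}$ we have $v=e^{t/2}(a+b)$, $v'=e^{t/2}a$ and $v''-v'=e^{t/2}\kappa$. Hence
\[
F=\frac a{a+b},\qquad J_G(F)=\frac\kappa{a+b}.
\]
The function $\hat J(y,y')=(y+y')J(y/(y+y'))$ is nonnegative, concave and homogeneous of degree one on $(0,\infty)^2$. It is therefore nondecreasing in each variable. Since $a\ge K$ and $b\ge1-K$, we get $\hat J(a,b)\ge\hat J(K,1-K)=\kappa$. This says that $J(F)\ge J_G(F)$.

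For the other bound, use $K(s)\le\kappa(s)K(t)/\kappa(t)$ for $s\le t$. Integration by parts gives
\[
a(t)=K(t)+\frac12\int_{-\infty}^te^{(t-s)/2}K(s)\,ds\le K(t)\Bigl(1+\frac{a(t)}{2\kappa(t)}\Bigr).
\]
In the same way $b\le(1-K)(1+b/(2\kappa))$. Consequently
\[
\hat J(a,b)\le\Bigl(1+\frac{a+b}{2\kappa}\Bigr)\hat J(K,1-K)=\kappa+\frac{a+b}2.
\]
Dividing by $a+b$ gives $J(F)\le J_G(F)+1/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
i) The three models have spectral vectors with independent components
\[
-\alpha\ln A_i\ \ (0<\alpha<1),\qquad\alpha\ln A_i\ \ (\alpha>0),\qquad\ln B_i,
\]
respectively, where the $A_i$ are exponential and the $B_i$ are gamma variables; see Belzile and Ne\v{s}lehov\'a (2017). The logarithm of a gamma variable of shape $a$ has density proportional to $\exp(as-e^s)$, which is log-concave. So Theorem \ref{th2} applies.

ii) The angular measure is the image of $(e^{\xi_1}+e^{\xi_2})\,d\PP$ under $e^{\xi_1}/(e^{\xi_1}+e^{\xi_2})$. Let $G$ be attainable and neither independent nor completely dependent. By \eqref{F}, an atom in $(0,1)$ would give a jump of $F$, contrary to Theorem \ref{th1}. An atom at $1$ would give $F(t)\ge ce^t$ for $t\le0$. But $J_G$ is concave and not identically zero, so $J_G(p)\ge cp$ for $p\le1/2$. Hence $F'\ge(1+c/2)F$ where $F$ is small and positive, and $F(t)=o(e^t)$ as $t\to-\infty$. The endpoint $0$ is symmetric. Each of the listed models, unless it is one of the stated exceptions, has an atom at an endpoint.
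\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
If $G$ has a concave profile, then $F'\circ F^{-1}$ is concave, and so $F'$ is log-concave as in the proof of Theorem \ref{th1} ii). Recall also that the log-concave laws are weakly closed.

Let $\xi$ be a real random vector with $\E e^{c|\xi|}<\infty$ for some $c>0$, and let $F_\eps$ correspond to the spectral vector $\eps\xi$. By \eqref{F} and dominated convergence,
\begin{equation}\label{small}
F_\eps(\eps t)\to\PP(\xi_2-\xi_1\le t)\quad\text{as }\eps\to0.
\end{equation}
Taking $\xi_i=\max_{T_i}Y_t$ and applying Lemma \ref{orbit} to $\eps Y$ proves the first statement of i).

The laws in ii) are log-concave by Theorem \ref{th1} i). Conversely, if $S$ has a log-concave density, then the spectral vector $(0,\eps S)$ gives an attainable law for small $\eps$, by Theorem \ref{th2}. Now \eqref{small} shows that the law of $S$ is in the closure, and point masses follow by scaling. This proves ii).

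By ii) and Lemma \ref{cyc} ii), the second statement of i) follows once we realize each cyclic law $e^{-U}$ as a weak limit of laws of orbit maxima. Let $U(x)=\E\max_{k\in\Z_N,i}e^{W_i(k)-x_i}$. For a prime $n>N$, define $b$ by $n(1-\Phi(b))=1$ and put $a=n\varphi(b)$. Set
\begin{equation}\label{Y}
Y_i(j,k)=a(Z_j-b)+W_i^{(j)}(k),\qquad(j,k)\in\Z_n\times\Z_N\cong\Z_{nN},
\end{equation}
where the $Z_j$ are standard normal, the $W^{(j)}$ are copies of $W$, and all are independent. This process is stationary and has even covariances. As $n\to\infty$, $n(1-\Phi(b+y/a))$ tends to $e^{-y}$. It is also at most $e^{-y}$, because $1-\Phi$ is log-concave. By dominated convergence,
\[
n\,\PP\bigl(Y_i(0,k)>x_i\text{ for some }i,k\bigr)\to U(x).
\]
Hence the vector $(\max_{j,k}Y_i(j,k))_i$ converges in law to $e^{-U}$.
\end{proof}

\begin{remark}\label{power}
The converse of Theorem \ref{th2} is false. For the process \eqref{Y}, the bound above gives $\PP(\max_{i,j,k}(Y_i(j,k)-x_i)>y)\le U(x)e^{-y}$. By uniform integrability,
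\[
\E\max_{i,j,k}e^{Y_i(j,k)/2-x_i}\to\sqrt{\pi U(2x)}.
\]
By Lemma \ref{cyc}, the map $V(x)\mapsto\sqrt{V(2x)}$ therefore preserves attainability. Apply it to \eqref{lin}. For the new law and $t<0$, the function $v''-v'$ is proportional to
\[
z(1+z)^{-3/2}(2\gamma+1+\gamma z),\qquad z=e^{2(\gamma+1)t}/\gamma.
\]
The second derivative of its logarithm at $t=0-$ tends to $1$ as $\gamma\to0$. For the laws of Theorem \ref{th2} that have a profile, however, $v''-v'$ is log-concave, since marginals of log-concave measures are log-concave.
\end{remark}

\section*{References}
\begin{itemize}
\itemindent -.35in

\item[] A. Belloni, E.X. Fang and S. Shen (2024). Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348.

\item[] L.R. Belzile and J.G. Ne\v{s}lehov\'a (2017). Extremal attractors of Liouville copulas. {\it J. Multivariate Anal.} {\bf 160}, 68--92.

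\item[] S.G. Bobkov (2008). A note on the distributions of the maximum of linear Bernoulli processes. {\it Electron. Commun. Probab.} {\bf 13}, 266--271.

\item[] E. Bolthausen and N. Kistler (2006). On a nonhierarchical version of the generalized random energy model. {\it Ann. Appl. Probab.} {\bf 16}, 1--14.

\item[] E. Bolthausen and N. Kistler (2009). On a nonhierarchical version of the generalized random energy model, II: Ultrametricity. {\it Stochastic Process. Appl.} {\bf 119}, 2357--2386.

\item[] S. Engelke, Z. Kabluchko and M. Schlather (2015). Maxima of independent, non-identically distributed Gaussian vectors. {\it Bernoulli} {\bf 21}, 38--61.

\item[] K. Ghoudi, A. Khoudraji and L.-P. Rivest (1998). Propri\'et\'es statistiques des copules de valeurs extr\^emes bidimensionnelles. {\it Canad. J. Statist.} {\bf 26}, 187--197.

\item[] G. Gudendorf and J. Segers (2010). Extreme-value copulas. In {\it Copula Theory and Its Applications}, Springer, 127--145.

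\item[] L. de Haan (1984). A spectral representation for max-stable processes. {\it Ann. Probab.} {\bf 12}, 1194--1204.

\item[] R. van Handel (2023). Shephard's inequalities, Hodge--Riemann relations, and a conjecture of Fedotov. In {\it Geometric Aspects of Functional Analysis}, Lecture Notes in Math. {\bf 2327}, Springer. arXiv:2109.05169.

\item[] E. Hashorva, L. Peng and Z. Weng (2015). Maxima of a triangular array of multivariate Gaussian sequence. {\it Statist. Probab. Lett.} {\bf 103}, 62--72. Statements are quoted from arXiv:1402.5607.

\item[] T. Hsing, J. H\"usler and R.-D. Reiss (1996). The extremes of a triangular array of normal random variables. {\it Ann. Appl. Probab.} {\bf 6}, 671--686.

\item[] Y. Hu and M.N. Ivaki (2026). Centro-affine spectral geometry of polytopes. arXiv:2609.21670.

\item[] J. H\"usler and R.-D. Reiss (1989). Maxima of normal random vectors: between independence and complete dependence. {\it Statist. Probab. Lett.} {\bf 7}, 283--286.

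\item[] A. Khovanskii and V. Timorin (2014). On the theory of coconvex bodies. {\it Discrete Comput. Geom.} {\bf 52}, 806--823.

\item[] P. McMullen (1993). On simple polytopes. {\it Invent. Math.} {\bf 113}, 419--444.

\item[] V.A. Timorin (1999). An analogue of the Hodge--Riemann relations for simple convex polytopes. {\it Russian Math. Surveys} {\bf 54}, 381--426.

\item[] S. Verd\'u and T.S. Han (1994). A general formula for channel capacity. {\it IEEE Trans. Inform. Theory} {\bf 40}, 1147--1157.

\end{itemize}
\end{document}
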